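# Converse Lyapunov–Krasovskii Theorems for Hybrid Systems with Memory and the Need for Spare Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper addresses the converse Lyapunov problem for hybrid systems with memory, for compact target sets and for data satisfying closedness, boundedness and convexity conditions. The answer depends on how much the functional may remember. If its window is longer than the one read by the system, by any amount, then integral input-to-state stability (iISS), input-to-state stability (ISS) and $\mathcal{KL}$ pre-asymptotic stability are each equivalent to the existence of a Lyapunov–Krasovskii functional that is continuous, and smooth off its zero set. Under the same conditions, iISS is characterized by dissipativity and detectability. Without the spare memory the converse is false: a globally exponentially stable system with one delay has no lower semicontinuous storage functional on its own window. The same example, with an input, shows that ISS does not imply iISS.

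## 1 Introduction

Hybrid systems combine flows and jumps [2]. When these depend on the past, as in networked or event-triggered control with delays, one obtains the hybrid systems with memory of Liu and Teel [3]. Lyapunov–Krasovskii functionals (LKFs) give sufficient conditions for their stability [4] and ISS [5]. Whether every stable system has such a functional decides whether this method is complete.

Converse theorems are known for two neighbouring classes. For hybrid systems without memory, smooth Lyapunov functions characterize pre-asymptotic stability [6] and, under convexity, ISS [7]. The iISS theory of [14] is extended to these systems in [8, 9]. The smooth constructions use compactness of bounded sets of states. For delay equations, including switched ones, converse functionals are built from Lipschitz dependence on the initial history [10, 11, 12]; see also [13] for general infinite-dimensional systems. A hybrid system with memory has neither property.

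Wang, Li and Ren [1] recently proposed a list of characterizations of iISS for hybrid systems with memory. Their converse step asserts, without proof, that the memoryless theorem carries over. We show that it does not, and we identify the missing hypothesis.

The contributions are as follows. First, suppose that the target set is compact, the data are closed and bounded on bounded sets, and the functional may look slightly further back than the system. For a gain satisfying a convexity and a growth condition, we prove that iISS is equivalent to the existence of an LKF with the same gain, and to four other properties. Off its zero set, this LKF is locally a $C^\infty$ function of finitely many explicit functionals. Second, we obtain the corresponding theorem for ISS, under a convexity condition as in [7], and hence for systems without inputs. Neither result needs uniqueness or continuous dependence of solutions. Third, we construct a stable system that has such an LKF on every window longer than its delay, and no lower semicontinuous one on the window equal to its delay.

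The reason is that a system can forget an oscillation after being driven by it. A limit of reachable histories therefore need not be reachable. With spare memory, the data that produced a short flow are still visible at its end, and this restores closedness. The smoothing borrows the idea of perturbing and then mollifying from [15, 16], and the use of chains from [17]. Longer windows appear in the Lyapunov conditions of [10], where the converse does not need them.

Section 2 gives the definitions, Section 3 the main results, Section 4 the counterexample, and Section 5 the conclusion.

## 2 Preliminaries

Throughout, $\mathcal W\subset\mathbb R^n$ is nonempty and compact, and $|x|_{\mathcal W}$ is the distance to it. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The map $\iota x:=x/(1+|x|)$ embeds $\mathbb R^n$ in the closed unit ball $\bar{\mathbb B}$.

### 2.1 Hybrid Systems with Memory

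A *hybrid memory arc* $\varphi$ has domain $\bigcup_{k=-K}^{0}[s_{k-1},s_k]\times\{k\}$, where $s_{-K-1}\le\dots\le s_0=0$, and each *branch* $\varphi(\cdot,k)$ is absolutely continuous [3]. The *age* of $(s,k)$ is $-s-k$. The space $\mathcal M=\mathcal M^\Delta$ consists of the arcs whose largest age lies in $[\Delta,\Delta+1]$. Put $\|\varphi\|_{\mathcal W}:=\max|\varphi(s,k)|_{\mathcal W}$.

Let $x$ be a hybrid arc that continues $\varphi\in\mathcal M$. Its *window* $x_{t,j}=\mathcal A^\Delta_{[t,j]}x$ is the shortest piece of $x$ that ends at $(t,j)$ and, after translation, belongs to $\mathcal M$. We write $x_t:=x_{t,0}$, and $\varphi_g^+$ for the window after a jump from $\varphi$ to $g$. The system is

$$\dot x\in\mathcal F(x_{t,j},u),\ \ (x_{t,j},u)\in\mathcal C;\qquad x^+\in\mathcal G(x_{t,j},u),\ \ (x_{t,j},u)\in\mathcal D.\tag{1}$$

Inputs are measurable, with values in a closed Euclidean set $\mathcal U\ni0$. A *solution* satisfies the first pair of conditions almost everywhere during flows and the second at every jump. Solutions need not be maximal, and trivial ones are allowed. A solution is *complete* if $t+j$ is unbounded on its domain, and is a *flow* if it has no jump. Set

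$$\mathbf F:=\{(\varphi,u,f):(\varphi,u)\in\mathcal C,\ f\in\mathcal F(\varphi,u)\},\qquad \mathbf G:=\{(\varphi,u,g):(\varphi,u)\in\mathcal D,\ g\in\mathcal G(\varphi,u)\}.$$

**Assumption 1.** The sets $\mathbf F,\mathbf G$ are closed, with graphical convergence on $\mathcal M$. On them, $f$ and $g$ are bounded when $\|\varphi\|_{\mathcal W}$ and $|u|$ are bounded.

**Assumption 2 (spare memory).** For some $r\in[1,\Delta)$, membership in $\mathbf F$ and $\mathbf G$ depends on $\varphi$ only through its restriction to ages at most $r$.

Thus a system that reads ages up to $r$ is posed on any longer window. This does not change its dynamics.

**Definition 1.** A gain $\rho\in\mathcal K_\infty$ is *admissible* if

1. for each $\varphi$, the set $\{(f,c):(\varphi,u,f)\in\mathbf F\text{ and }c\ge\rho(|u|)\text{ for some }u\}$ is convex;
2. for all $b,\eta>0$ there is $M$ such that $|f|\le M+\eta\rho(|u|)$ whenever $(\varphi,u,f)\in\mathbf F$ and $\|\varphi\|_{\mathcal W}\le b$.

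Condition 1 holds for every convex $\rho$ if the sets $\{(u,f):(\varphi,u,f)\in\mathbf F\}$ are convex, as for input-affine equations with convex input constraints. It is preserved when $\rho$ is replaced by $\Theta\circ\rho$ with $\Theta\in\mathcal K_\infty$ convex. Under Assumption 1, a sufficiently fast growing $\Theta$ then gives condition 2.

### 2.2 Smooth Functionals

For $0<a\le\Delta$, let

$$\Gamma_a(\varphi):=\{(s,k,\iota\varphi(s,k)):(s,k)\in\operatorname{dom}\varphi\}\cup\{(s,k,y)\in\mathbb R\times\mathbb Z\times\bar{\mathbb B}:s+k\le-a\}.$$

Let $d_a(\varphi,\psi)$ be $|\varphi(0,0)-\psi(0,0)|$ plus the Hausdorff distance between $\Gamma_a(\varphi)$ and $\Gamma_a(\psi)$. This pseudometric compares the graphs at ages below $a$. Graphical convergence implies $d_a$-convergence. Windows are $d_a$-continuous in the time, the initial arc, the appended flow (under uniform convergence) and the appended jump value. Topological terms refer to $d:=d_\Delta$ unless stated otherwise.

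Let $h\ge0$ be continuous and compactly supported on $\mathbb R\times\mathbb Z\times\bar{\mathbb B}$, and let $\omega\in C_c^\infty(\mathbb R)$, $\chi\in C_c^\infty(\mathbb R^n)$. Suppose that, for $\theta\in\operatorname{supp}\omega$, the support of $h$ contains no point $(s-\theta,k,y)$ with $s+k\le-\Delta$, and no point $(-\theta,0,\iota\xi)$ with $\xi\in\operatorname{supp}\chi$. Then

$$p(\varphi):=\chi(\varphi(0,0))\int\omega(\theta)\max_{(s,k,y)\in\Gamma_\Delta(\varphi)}h(s-\theta,k,y)\,d\theta\tag{2}$$

is called a *probe*. Probes are continuous.

By the support conditions, the points that enter or leave the window during a short flow do not affect the maximum. Locally in $t$, therefore, $p(x_t)=\chi(x(t))\int\omega(\theta-t)M(\theta)\,d\theta$ for a fixed function $M$. Hence along every arc

$$\frac{d}{dt}p(x_t)=\dot p(x_t,\dot x(t)),\qquad \dot p(\varphi,f):=\partial p(\varphi)+\langle\nabla p(\varphi),f\rangle.\tag{3}$$

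Here $\partial p$ is (2) with $\omega$ replaced by $-\omega'$, and $\nabla p$ is (2) with $\chi$ replaced by $\nabla\chi$.

**Definition 2.** A functional is *smooth* on an open subset of $\mathcal M$ if it is locally a $C^\infty$ function of $\varphi(0,0)$ and finitely many probes. Smoothness on $\mathcal M\times\mathbb R$ is defined in the same way.

A smooth $V$ obeys (3) with continuous $\partial V$ and $\nabla V$, as in the invariant calculus of [18]. Its derivative $\dot V(\varphi,f)$ is computed without solving (1).

### 2.3 Stability Notions

The symbol $\int^{(t,j)}$ denotes the integral over flows plus the sum of the pre-jump values, from $(0,0)$ to $(t,j)$. Given $\rho$, the *energy* of a solution is $\mathcal E(t,j):=\int^{(t,j)}\rho(|u|)$. All inputs with locally finite energy are allowed. Below, $\varphi$ is the initial arc, and estimates are required of all solutions.

**Definition 3.** System (1) is *iISS with gain $\rho$* if there are $\alpha\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$ such that
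$$\alpha(|x(t,j)|_{\mathcal W})\le\beta(\|\varphi\|_{\mathcal W},t+j)+\mathcal E(t,j).$$
It is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that $|x(t,j)|_{\mathcal W}\le\max\{\beta(\|\varphi\|_{\mathcal W},t+j),\gamma(\|u\|_\infty)\}$. The norm $\|u\|_\infty$ includes the values at jumps.

**Definition 4.** System (1) is *globally pre-stable* if $|x(t,j)|_{\mathcal W}\le\kappa(\max\{\|\varphi\|_{\mathcal W},\mathcal E(t,j)\})$ for some $\kappa\in\mathcal K_\infty$. It is *nonuniformly iISS* if, in addition, complete solutions satisfy $\limsup|x(t,j)|_{\mathcal W}\le\gamma(\sup\mathcal E)$ for some $\gamma\in\mathcal K_\infty$. It is *0-input attractive* if every complete solution with $u=0$ converges to $\mathcal W$.

**Definition 5.** A functional $V$ is a *storage functional* with continuous rate $\nu:\mathcal M\to\mathbb R_{\ge0}$ if, for some $\alpha_1,\alpha_2\in\mathcal K_\infty$,
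$$\alpha_1(|\varphi(0,0)|_{\mathcal W})\le V(\varphi)\le\alpha_2(\|\varphi\|_{\mathcal W})\quad\text{on }\mathcal M,\tag{4}$$
$$V(x_{t,j})+\int^{(t,j)}\nu\le V(x_{0,0})+\mathcal E(t,j).\tag{5}$$
The system is then *dissipative*. It is *0-input detectable through $\nu$* if every complete 0-input solution along which $\nu$ vanishes converges to $\mathcal W$.

**Definition 6.** Let $V$ be continuous, smooth on $\{V>0\}$, and satisfy (4). It is an *iISS-LKF with gain $\rho$* if, for a continuous positive definite $\alpha_3$,
$$\dot V(\varphi,f)\le-\alpha_3(V(\varphi))+\rho(|u|)\quad\text{on }\mathbf F\cap\{V>0\},$$
$$V(\varphi_g^+)-V(\varphi)\le-\alpha_3(V(\varphi))+\rho(|u|)\quad\text{on }\mathbf G.$$
It is an *ISS-LKF with exponential decay* if, for some $\sigma\in\mathcal K_\infty$,
$$\dot V(\varphi,f)\le-V(\varphi)\ \text{ on }\mathbf F\cap\{V(\varphi)>\sigma(|u|)\},\qquad V(\varphi_g^+)\le\max\{V(\varphi)/2,\sigma(|u|)\}\ \text{ on }\mathbf G.$$

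## 3 Main Results

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\rho$ be admissible. The following statements, all with gain $\rho$, are equivalent.*

*I. System (1) admits an iISS-LKF.*

*II. It is iISS.*

*III. It is nonuniformly iISS.*

*IV. It is globally pre-stable and 0-input attractive.*

*V. It is dissipative and 0-input attractive.*

*VI. It is dissipative, with a rate through which it is 0-input detectable.*

*Proof.* The implications II ⇒ III ⇒ IV and V ⇒ IV follow from the definitions. Section 3.1 proves I ⇒ II and I ⇒ VI. Section 3.2 proves VI ⇒ V. Section 3.3 proves IV ⇒ I. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $\{f:(\varphi,u,f)\in\mathbf F\text{ for some }|u|\le s\}$ is convex for all $\varphi$ and $s\ge0$. Then (1) is ISS if and only if it admits an ISS-LKF with exponential decay.*

*In particular, for $\mathcal U=\{0\}$, an estimate $|x(t,j)|_{\mathcal W}\le\beta(\|\varphi\|_{\mathcal W},t+j)$ with $\beta\in\mathcal{KL}$ holds if and only if there is such a functional, with $\dot V\le-V$ on $\mathbf F\cap\{V>0\}$ and $V(\varphi_g^+)\le V(\varphi)/2$ on $\mathbf G$.*

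**Theorem 3.** *There is a system in $\mathbb R^4$, with $\mathcal W=\{0\}$, memoryless flow and jump sets, and continuous single-valued maps that read ages at most $1$, which has the following properties. For every $\Delta\ge1$ it satisfies Assumption 1 and the convexity condition of Theorem 2, and:*

1. *With $\mathcal U=\{0\}$, its maximal solutions are complete and $|x(t,j)|\le4\exp(-t-j)|x(0,0)|$.*
2. *With $\mathcal U=\{0\}$, it has an LKF as in Theorem 2 for every $\Delta>1$. For $\Delta=1$ it has no graphically lower semicontinuous storage functional.*
3. *With $\mathcal U=\mathbb R$, it is ISS, but it is not iISS with any gain.*

Theorem 2 is proved in Section 3.4 and Theorem 3 in Section 4.

**Remark 3.1.** Theorem 3 refutes the converse implications of the main theorem of [1] as stated there. Three further items of that theorem cannot be added to Theorem 1. One is the inequality $\dot V\le-vV+\rho(|u|)$, which fails for the iISS system $\dot x=-x/(1+x^2)+u$ because it would imply ISS. The other two combine an asymptotic gain with local stability. They are too weak, since global asymptotic stability of delay equations need not be uniform [19].

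### 3.1 Proof of I ⇒ II and I ⇒ VI

Along a solution, $v(t,j):=V(x_{t,j})$ is continuous during flows, and locally absolutely continuous where it is positive. Integrate over the components of $\{v>0\}$ and add the jumps. This gives (5) with $\nu=\alpha_3\circ V$, from any initial time. If $\nu$ vanishes along a solution, the solution lies in $\mathcal W$ by (4). This proves VI.

Fix $(t,j)$, and put $v_0:=v(0,0)$ and $\mu:=v(t,j)-\mathcal E(t,j)\le v_0$. If $\mathcal E(t,j)\ge v_0$ or $\mu\le0$, then $v(t,j)\le2\mathcal E(t,j)$. Otherwise $\mu\le v\le2v_0$ at all earlier times, so (5) gives
$$(t+j)\min_{[\mu,2v_0]}\alpha_3\le2v_0.$$
The largest $\mu\in[0,v_0]$ satisfying this inequality is nondecreasing in $v_0$ and decreases to zero as $t+j\to\infty$. It is therefore bounded by some $\beta(v_0,t+j)$ with $\beta\in\mathcal{KL}$. Thus $v\le\beta(v_0,t+j)+2\mathcal E$, and (4) gives II. ∎

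### 3.2 Limits of Solutions and Proof of VI ⇒ V

Fix $R\in(r,\Delta)$ and $0<\lambda<\min\{1,\Delta-R\}$, and put $d':=d_R\le d$. Define
$$N(\varphi):=\max_{(s,k)}\min\{|\varphi(s,k)|_{\mathcal W},\,w(-s-k)\},\qquad w(a):=\frac{(R-a)_+}{(a-r)_+}\in[0,\infty].$$
Then $N$ is $d'$-continuous and $|\varphi(0,0)|_{\mathcal W}\le N(\varphi)\le\|\varphi\|_{\mathcal W}$. Since $w$ is nonincreasing, $N(x_{t,j})$ is at most the larger of $N(\varphi)$ and the maximum of $|x|_{\mathcal W}$ between $(0,0)$ and $(t,j)$. We use three consequences of the assumptions.

**(B1)** $\mathbf F$ and $\mathbf G$ are closed for $d'$.

**(B2)** The bounds in Assumption 1 and Definition 1 hold with $N$ in place of $\|\cdot\|_{\mathcal W}$.

**(B3)** If (1) is globally pre-stable, then $N(x_{t,j})\le\kappa(\max\{N(\varphi),\mathcal E(t,j)\})$ for some $\kappa\in\mathcal K_\infty$ with $\kappa\ge\mathrm{id}$.

For (B1), let $d'(\varphi_i,\varphi)\to0$. Choose an age in $(r,R)$ that is not the age of an endpoint of a branch of $\varphi$. If it lies inside a branch, cut all the arcs there and continue that branch as a constant. If it lies between two branches, replace the older branches by one zero branch of the least length that keeps the arc in $\mathcal M$. For large $i$ this changes nothing at ages up to $r$, and the new arcs converge graphically. For (B2) and (B3), replace the part of $\varphi$ older than $r$ by constants so that $\|\cdot\|_{\mathcal W}\le N(\varphi)$, and use Assumption 2.

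In particular, initial arcs at $d'$-distance zero have the same solutions. The next lemma is a version of Cesari's lower closure theorem [20].

**Lemma 1.** *Let $x^i$ continue $\varphi_i$ without jumps on $[0,T_i]$, where $T_i\to T$ and $d'(\varphi_i,\varphi)\to0$. Suppose that $(\psi_i(t),u_i(t),\dot x^i(t))\in\mathbf F$ almost everywhere, that $\sup_td'(\psi_i(t),x^i_t)\to0$, and that $N(\psi_i(t))$ and the energies $\mathcal E_i$ of $u_i$ are uniformly bounded. Then a subsequence converges uniformly in forward time to a flow from $\varphi$ with $\mathcal E(T)\le\liminf\mathcal E_i(T_i)$.*

*Proof.* By (B2), the $\dot x^i$ are uniformly integrable. Along a subsequence, $x^i$ converges uniformly to an absolutely continuous $x$, and $\mathcal E_i$ converges pointwise to a nondecreasing $\mathcal E_\infty$. Then $\psi_i(t)\to x_t$ uniformly for $d'$.

Let $x$ and $\mathcal E_\infty$ be differentiable at $t\in(0,T)$. Let $K$ be the convex set of Definition 1 at $x_t$. It is closed by (B1), so it is empty or the epigraph of a lower semicontinuous convex function. Suppose that $(\dot x(t),\dot{\mathcal E}_\infty(t))\notin K$. Then there are $\pi\in\mathbb R^n$, $q\in\mathbb R$ and $\eta>0$ with
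$$\langle\pi,f\rangle-c\le q\ \text{ on }K,\qquad\langle\pi,\dot x(t)\rangle-\dot{\mathcal E}_\infty(t)>q+\eta.$$
We have $\langle\pi,f\rangle-\rho(|u|)\le q+\eta$ for all $(\psi,u,f)\in\mathbf F$ with $d'(\psi,x_t)$ small. Indeed, a violating sequence has bounded $u$ and $f$ by (B2), and its limit contradicts (B1). Integrating over $[t,t+\tau]$ and letting $i\to\infty$, then $\tau\to0$, gives a contradiction.

So $(\dot x,\dot{\mathcal E}_\infty)\in K$ almost everywhere. A set-valued map with nonempty values and measurable graph has a Lebesgue measurable selection [21]. This gives an input for $x$ with $\rho(|u|)\le\dot{\mathcal E}_\infty$, and the energy bound follows. ∎

A *step* is a flow of duration $\lambda$, or a flow of duration at most $\lambda$ followed by one jump. Its length $t+j$ lies in $[\lambda,2]$. Lemma 1, (B1) and a diagonal argument give the following.

**(L)** Consider solutions consisting of $l_i\to l\le\infty$ steps, with $N$ and the energies uniformly bounded, whose initial arcs converge for $d'$ (or $d$). A subsequence converges step by step to a solution with $l$ steps, whose energy is at most the lower limit of the energies. The windows converge for $d'$ (or $d$).

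We also use the Arzelà–Ascoli theorem in the following form.

**(C)** A family of arcs whose parts of age below $a$ are uniformly bounded and have a common modulus of absolute continuity is relatively $d_a$-compact in $\mathcal M$.

To see this, replace the older parts by constants, and pass to a subsequence along which the finitely many branch endpoints converge.

Now assume VI, so that (B3) applies. Let $x$ be a complete 0-input solution. It is bounded, its late windows are equi-Lipschitz, and the integral of $\nu$ along it is finite. Cut it into steps. By (C) and (L), a sequence of its tails converges for $d$ to a complete 0-input solution along which $\nu$ vanishes. That solution tends to $\mathcal W$, so $\liminf N(x_{t,j})=0$. By (B3), $N(x_{t,j})\to0$. This proves V. ∎

### 3.3 Proof of IV ⇒ I

Assume IV. We first show that finitely many probes track the window. We then build smooth barriers for short flows, and finally join finitely many barriers on each scale.

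Let $\overline{\mathcal M}$ be the closure of the set of pairs $(\varphi(0,0),\Gamma_\Delta(\varphi))$ for the distance $d$. By Blaschke's theorem, its subsets with bounded first component are relatively compact. Probes extend to compactly supported continuous functions on $\overline{\mathcal M}$. They separate any two points with the same first component: in (2), take for $h$ a small bump at a point belonging to only one of the two sets.

By separability, choose probes $p_1,p_2,\dots$ whose triples $(p_i,\partial p_i,\nabla p_i)$ are uniformly dense among those of all probes. Put
$$P_m\varphi:=(\varphi(0,0),p_1(\varphi),\dots,p_m(\varphi)).$$

Fix $b>0$. An *$m$-chain from $\varphi$* consists of points $y_0,\dots,y_l\in\mathbb R^{n+m}$ and *witnesses* $\varphi_0,\dots,\varphi_l\in\mathcal M$, with $l\ge0$, such that $|y_0-P_m\varphi|<1/m$, all $|y_i-P_m\varphi_i|<1/m$, and for $i<l$
$$y_{i+1}=y_i+\tau_i\dot P_m(\varphi_i,f_i),\qquad(\varphi_i,u_i,f_i)\in\mathbf F,\quad N(\varphi_i)\le b,\quad0<\tau_i\le1/m.$$
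Its *duration* $\sum\tau_i$ must be at most $\lambda$, and its *energy* is $\sum\tau_i\rho(|u_i|)$. Its *polygon* continues $\varphi$ with slope $f_i$ for time $\tau_i$, successively. Its *witness curve* equals $\varphi_i$ on the $i$-th time interval and $\varphi_l$ at the final time.

**Lemma 2.** *Take $m$-chains, with $m\to\infty$, from arcs $\varphi^m$. Suppose that $N(\varphi^m)$ and the energies are bounded. Then their polygons $x^m$ and witness curves $\psi^m$ satisfy $\sup_td(\psi^m(t),x^m_t)\to0$.*

*Proof.* It suffices to prove the claim along a further subsequence of any subsequence. We may assume that the durations tend to $T$, that $x^m\to x$ uniformly in forward time, and, by (B2), that $\dot x^m\to\dot x$ weakly in $L^1$.

Each coordinate of the linear interpolation of the $y_i$ has derivative bounded by a constant times $1+|\dot x^m|$. These coordinates are therefore equicontinuous. After a diagonal extraction, every $p_i(\psi^m(t))$ converges uniformly to a continuous function. The probes and the first component separate the points of a compact set containing all the witnesses. Hence $\psi^m(t)$ converges uniformly to a continuous curve $z(t)=(x(t),\Gamma(t))$ in $\overline{\mathcal M}$, and $\varphi^m\to z(0)$. Passing to the limit in the chain gives
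$$p(z(t))-p(z(0))=\int_0^t\dot p(z(\tau),\dot x(\tau))\,d\tau\tag{6}$$
for each $p=p_i$, and by density for every probe.

Put $\Gamma^*(t):=\Gamma(t)+(t,0,0)$. Fix $t_0$ and a point $q=(s_q,k_q,y_q)\ne(t_0,0,\iota x(t_0))$ with $s_q+k_q>t_0-\Delta$. Take $h$ supported near $q$, $\omega$ supported near $-t_0$, and $\chi$ with small support and equal to $1$ near $x(t_0)$. These define a probe. By (6), the continuous function
$$M(t,\theta):=\max_{(s,k,y)\in\Gamma(t)}h(s-\theta,k,y)$$
satisfies $\partial_tM=\partial_\theta M$ in distributions near $(t_0,-t_0)$. So $M(t,-t)=\max_{\Gamma^*(t)}h$ is constant on a neighbourhood of $t_0$ that does not depend on $h$. Thus membership of $q$ in $\Gamma^*(t)$ is locally constant at $t_0$.

Fix $t>0$, and let $\Sigma:=\{(t',0,\iota x(t')):0\le t'\le t\}$. We have shown that $\Gamma^*(t)$ and $\Gamma(0)$ agree on $\{s+k>t-\Delta\}\setminus\Sigma$. In particular, $\Gamma^*(t)$ has no point there with $s>0$.

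For $0<t'\le t$, the set $\Gamma^*(t)$ contains a point $(t',0,y)$ or a point $(t'',-1,y)$ with $t'\le t''\le t$. This alternative holds for every arc in $\mathcal M$, shifted by $t$, and it passes to limits. The second case is excluded because $t\le\lambda<\Delta-1$. The point in the first case must lie on $\Sigma$. Hence $\Sigma\subset\Gamma^*(t)$.

So $z(t)$ is obtained from $z(0)$ by appending the graph of $x$ on $[0,t]$. This is also the uniform limit of $x_t^m$. ∎

Fix $\varepsilon\ge0$. To a solution we attach a *counter* $e(t,j):=e(0,0)+\mathcal E(t,j)-\varepsilon(t+j)$, so that it moves in $\mathcal M\times\mathbb R$. A subset of $\mathcal M\times\mathbb R$ is an *up-set* if it is preserved by increasing $e$. The last part of the next proof is where spare memory is essential.

**Lemma 3.** *Let $A\subset\mathcal M\times\mathbb R$ be $d'$-closed, with $N$ and $e$ bounded on $A$. Let $\Omega$ and $O$ be open up-sets containing $\{e>\bar e\}$ for some $\bar e$, with $N\le b$ on $\Omega\setminus O$. Suppose that every flow from $A$ of duration $T\in[0,\lambda]$ ends in $\Omega$, and ends in $O$ if $T=\lambda$.*

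*Then there is a smooth $Q:\mathcal M\times\mathbb R\to[0,1]$ that is nondecreasing in $e$, vanishes outside $\Omega$, equals $1$ on an open up-set $O'\supset A$, and satisfies*
$$\dot Q(\varphi,e;f)+(\rho(|u|)-\varepsilon)\,\partial_eQ(\varphi,e)\ge0\tag{7}$$
*whenever $(\varphi,u,f)\in\mathbf F$ and $(\varphi,e)\notin O$.*

*Proof.* For a chain from $(\varphi,e)$, put $e_l:=e+\text{energy}-\varepsilon\cdot\text{duration}$. Call $(\varphi,e)\in A$ *$m$-good* if, for every $m$-chain from it, the point $(\varphi_l,e_l-1/m)$ lies in $\Omega$, and lies in $O$ when the duration is at least $\lambda-1/m$.

Every point of $A$ is $m$-good for some $m$. Otherwise there is a violating chain for each $m$. These have $e_l\le\bar e+1$, and hence bounded energy. By Lemmas 2 and 1, a subsequence of their polygons converges to a flow $x$ from $\varphi$ with $e(T)\le\liminf e_l$. The initial arc is fixed, so $\varphi_l\to x_T$ for $d$. Since $\Omega$ and $O$ are open up-sets, this contradicts the hypothesis.

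Let $\mathcal R_m\subset\mathbb R^{n+m+1}$ consist of all $(y_l,e')$ with $e'>e_l$, over all $m$-chains from $m$-good points. It is open, because the points $y_i$ of a chain can be translated by a common small vector. Let $\eta_m\ge0$ be a radial mollifier supported in the ball of radius $1/(2m)$, and put
$$Q_m(\varphi,e):=(\mathbf 1_{\mathcal R_m}*\eta_m)(P_m\varphi,e).$$
This function is smooth and nondecreasing in $e$. It has three further properties.

*(a) $Q_m$ vanishes outside $\Omega$.* Suppose that $(P_m\varphi+\xi,e+\xi')\in\mathcal R_m$ with $|(\xi,\xi')|\le1/(2m)$. In the corresponding chain we may take $\varphi$ as the last witness, and $e>e_l-1/m$. Goodness gives $(\varphi,e)\in\Omega$.

*(b) $Q_m$ satisfies (7) outside $O$.* In the situation of (a), suppose also that $(\varphi,e)\notin O$. Then $N(\varphi)\le b$, and the duration is below $\lambda-1/m$. Append a segment with data $(\varphi,u,f)$ and time $\tau$, using $\varphi$ again as the last witness. This is allowed for all small $\tau$, independently of $(\xi,\xi')$. Hence the convolution does not decrease from $(P_m\varphi,e)$ in the direction $(\dot P_m(\varphi,f),\rho(|u|)-\varepsilon)$.

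*(c) If a flow of duration $T\le\lambda$ starts at an $m$-good point and has $N(x_t)\le b$ for $t<T$, then $Q_m(x_T,e(T))\ge1/2$.* The function $(\dot P_m(x_t,\dot x(t)),\rho(|u(t)|))$ is integrable. It is therefore an $L^1$ limit of step functions obtained by sampling it once in each interval of finer and finer uniform partitions. (Average over the sampling times and use continuity of translations in $L^1$.) Take the windows at the sampling times as witnesses, and $x_T$ as the last witness. For any $|\xi|\le1/(2m)$, this gives $m$-chains with $y_l=P_mx_T+\xi$ and $e_l\to e(T)$. So $(P_mx_T+\xi,e')\in\mathcal R_m$ for all $e'>e(T)$, which proves (c).

Choose a smooth nondecreasing $\Theta:\mathbb R\to[0,1]$ with $\Theta(0)=0$ and $\Theta(1/4)=1$. Set
$$Q:=1-\prod_{m\ge1}\big(1-\Theta(Q_m)\big),\qquad O':=\bigcup_m\{Q_m>1/4\}.$$
By (c) with $T=0$, we have $A\subset O'$. It remains to show that near each point $(\psi,e^*)$ either the product is finite or $Q\equiv1$. All the assertions then follow from (a) and (b).

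Suppose that $Q_m(\psi_m,e^*_m)>0$ along a sequence $m\to\infty$ with $(\psi_m,e^*_m)\to(\psi,e^*)$. As in (a), there are $m$-chains from points $(\varphi^m,e^m)\in A$ with last witness $\psi_m$ and $e_l<e^*_m+1/m$. Their energies are bounded. Pass to a subsequence such that $e^m\to e$ and the durations $T_m$ tend to $T$. By Lemma 2, $d(x^m_{T_m},\psi)\to0$.

Thus $\psi$ ends with $T$ time units without a jump. Remove them, and extend the oldest branch as a constant if necessary, to obtain $\varphi\in\mathcal M$. Since $R+\lambda<\Delta$, the part of $\varphi^m$ of age at most $R$ lies in the window $x^m_{T_m}$, at ages bounded away from $\Delta$. As $\psi$ is continuous at the cut, it follows that
$$d'(\varphi^m,\varphi)\to0.$$
Hence $(\varphi,e)\in A$. By Lemma 1, the removed part of $\psi$ is a flow $x$ from $\varphi$. It has $d(x_T,\psi)=0$, $e(T)\le e^*$, and $N(x_t)\le b$ for $t<T$. The point $(\varphi,e)$ is $m'$-good for some $m'$, so (c) gives $Q_{m'}(\psi,e^*)\ge1/2$. Therefore $Q\equiv1$ near $(\psi,e^*)$. ∎

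Lemma 3 needs closed initial sets, so a closure must be taken after each step. The next lemma shows that only boundedly many of these closures matter.

Given $s,a,\bar e>0$, let $B_0:=\{N\le s\}\times\{0\}$. Let $B_{k+1}$ be the $d'$-closure of the set of ends of steps from $B_k$, with $\varepsilon=0$, intersected with $\{N\ge a,\ e\le\bar e\}$.

**Lemma 4.** *There is $\kappa_1\in\mathcal K_\infty$ with $\kappa_1\ge\mathrm{id}$, independent of $s,a,\bar e$, such that $N\le\kappa_1(\max\{s,e\})$ along every solution from any $B_k$, with $\varepsilon=0$. Moreover, $B_k=\emptyset$ for large $k$.*

*Proof.* Write $\kappa^k$ for the $k$-th iterate of $\kappa$. By (B3), continuity and induction, $N\le\kappa^k(\max\{s,e\})$ on $B_k$. By (B2), the steps from $B_k$ that end with $e\le\bar e+1$ are uniformly bounded and have a common modulus of absolute continuity. Such bounds pass to $d'$-limits. By induction they hold for the parts of age below $\min\{k\lambda,R\}$ of the arcs in $B_k$. By (C), $B_k$ is $d'$-compact for $k\ge k_0:=\lceil R/\lambda\rceil$.

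For $k\ge k_0$, (L) now shows that each $(\psi,e')\in B_{k+1}$ is reached by an actual step from $B_k$, up to $d'$-distance zero and with final counter at most $e'$. Working backwards and concatenating, each point of $B_k$ is reached in the same sense by one solution from $B_{k_0}$. This solution has $N\ge a$ at the end of every step. By (B3), $\kappa_1:=\kappa^{k_0+2}$ has the required property.

Suppose that no $B_k$ is empty. Then there are such solutions with $k_0+l^2$ steps for every $l$, with energy at most $\bar e$ and $N$ uniformly bounded. After the first $k_0$ steps, each contains a block of $l$ steps with energy at most $\bar e/l$. The initial windows of these blocks are relatively $d'$-compact by (B2) and (C). By (L), there is a complete 0-input solution with $N\ge a$ at the end of every step. This contradicts 0-input attractivity. ∎

**One scale.** Define $s_i$ for $i\in\mathbb Z$ by $s_0=1$ and $s_{i+1}=2\kappa_1(s_i)$. Fix $i$ and put $\delta=\delta_i:=s_{i-1}/4$. Apply Lemma 4 with $a=s_{i-1}$ and $\bar e=4\delta$. Let $B_k$ be the sets for $s=s_{i-1}$, and $B'_k$ those for $s=s_{i+1}$. Choose $K$ with $B_K=B'_K=\emptyset$, and put $\varepsilon=\varepsilon_i:=\delta/(4K)$. Define
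$$A_k:=\{(\varphi,e-2k\varepsilon):(\varphi,e)\in B_k\}\cup\{(\varphi,e+2\delta-2k\varepsilon):(\varphi,e)\in B'_k\},$$
$$\Omega:=\{N<s_i\}\cup\{N<s_{i+2},\ e>\delta\}\cup\{e>3\delta\},\qquad O_K:=\{N<s_{i-1}\}\cup\{e>3\delta\}.$$

Let $k<K$, and consider a step, or a flow of duration at most $\lambda$, from $A_k$. Let $e^\circ$ be its counter as a solution from $B_k$ or $B'_k$ with $\varepsilon=0$. In the first case $e\ge e^\circ-2(k+1)\varepsilon>e^\circ-\delta$, and in the second these lower bounds increase by $2\delta$. If $e^\circ>4\delta$, then $e>3\delta$. Otherwise Lemma 4 gives $N<s_i$ in the first case, and $N<s_{i+2}$ with $e>\delta$ in the second. So the solution stays in $\Omega$. By the definition of $B_{k+1}$ and $B'_{k+1}$, a step ends in $O_K$ or in the up-set generated by $A_{k+1}$.

We now argue backwards from $k=K-1$ to $k=0$. Given an open up-set $O_{k+1}\supset O_K\cup A_{k+1}$, let
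$$\Omega_k:=\{(\varphi,e)\in\Omega:\ (\varphi_g^+,e+\rho(|u|)-\varepsilon)\in O_{k+1}\text{ whenever }(\varphi,u,g)\in\mathbf G\}.$$
This is an up-set containing $\{e>4\delta\}$. It is open. Indeed, jumps from a convergent sequence that land outside $O_{k+1}$ have bounded $\rho(|u|)$. By (B2) and (B1), they have a limit jump, which also lands outside $O_{k+1}$.

By the preceding paragraphs, Lemma 3 applies to $(A_k,\Omega_k,O_{k+1})$. Let $Q^k$ and $O'_k$ be the function and set that it provides, and put $O_k:=O_{k+1}\cup O'_k$. Finally, let
$$\Psi:=1-\prod_{k=0}^{K-1}(1-Q^k),\qquad V_i(\varphi):=\int_0^{3\delta}\big(1-\Psi(\varphi,e)\big)\,de.$$
The function $\Psi$ is smooth, nondecreasing in $e$, and zero outside $\Omega$. By compactness of $[0,3\delta]$, the functional $V_i$ is smooth. The definitions of $A_0$ and $\Omega$ give
$$V_i=0\ \text{ on }\{N\le s_{i-1}\},\qquad V_i=3\delta\ \text{ on }\{N\ge s_{i+2}\},\tag{8}$$
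$$s_i\le N(\varphi)\le s_{i+1}\ \Longrightarrow\ \Psi(\varphi,e)=0\text{ for }e\le\delta,\quad\Psi(\varphi,e)=1\text{ for }e\ge2\delta.\tag{9}$$

Within the strip $0\le e\le3\delta$ we have $O_K\subset O'_0$. So $\Psi\equiv1$ near every point of $O_0$ in the strip. Outside $O_0$, every $Q^k$ satisfies (7). Hence $\Psi$ satisfies (7) on the whole strip. With $c:=\rho(|u|)-\varepsilon$, integration in $e$ gives
$$\dot V_i(\varphi,f)\le c\,\big(\Psi(\varphi,3\delta)-\Psi(\varphi,0)\big)\quad\text{on }\mathbf F.$$

Let $(\varphi,u,g)\in\mathbf G$ and $0\le e\le3\delta$. If $\Psi(\varphi,e-c)>0$, then $(\varphi,e-c)$ lies in some $\Omega_k$. Thus $(\varphi_g^+,e)\in O_0$ and $\Psi(\varphi_g^+,e)=1$. In all cases, therefore, $\Psi(\varphi_g^+,e)\ge\Psi(\varphi,e-c)$, and so
$$V_i(\varphi_g^+)-V_i(\varphi)\le\int_0^c\big(\Psi(\varphi,3\delta-\tau)-\Psi(\varphi,-\tau)\big)\,d\tau.$$

The differences of $\Psi$ in the last two displays lie in $[0,1]$. By (9), they equal $1$ when $s_i\le N(\varphi)\le s_{i+1}$ and $c<0$, since then $|c|\le\varepsilon\le\delta$. Consequently, on $\mathbf F$ and $\mathbf G$ respectively,
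$$\dot V_i(\varphi,f),\ \ V_i(\varphi_g^+)-V_i(\varphi)\ \le\ \rho(|u|)-\varepsilon_i\mathbf 1_{[s_i,s_{i+1}]}(N(\varphi)).\tag{10}$$

**All scales.** Put $V:=\frac13\sum_{i\in\mathbb Z}2^{-|i|}V_i$. By (8),
$$\sum_{s_{i+2}\le N}2^{-|i|}\delta_i\ \le\ V\ \le\sum_{s_{i-1}<N}2^{-|i|}\delta_i.$$
Since $s_{i+1}\ge2s_i$, the left side is positive for $N>0$ and unbounded. The right side is finite and tends to zero with $N$. So there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with
$$\alpha_1(N)\le V\le\alpha_2(N).\tag{11}$$
This gives (4), and continuity at the points where $V=0$. Near any other point, only finitely many $V_i$ are nonconstant, so $V$ is smooth there.

The weights $2^{-|i|}/3$ sum to one. Summing (10) therefore gives the gain $\rho$, with a dissipation that is bounded away from zero when $V$ ranges over a compact subset of $(0,\infty)$. This dissipation dominates $\alpha_3(V)$ for some continuous positive definite $\alpha_3$, which proves I. ∎

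### 3.4 Proof of Theorem 2

An ISS-LKF with exponential decay gives $V(x_{t,j})\le\max\{2^{-t-j}V(\varphi),\sigma(\|u\|_\infty)\}$, and hence ISS.

Conversely, assume ISS. As for (B3), the ISS estimate holds with $N(\varphi)$ in place of $\|\varphi\|_{\mathcal W}$. We use the standard small-gain reduction, as in [7]. Choose $\mu\in\mathcal K_\infty$ with $\gamma(\mu(s))\le s/2$. Consider the input-free system whose velocities and jump values are those of (1) with $|u|\le\mu(N(\varphi))$. Its velocity sets are convex, and it satisfies (B1) and (B2). By measurable selection, its solutions are solutions of (1) with $|u(t,j)|\le\mu(N(x_{t,j}))$.

Let $S$ be the maximum of $N$ along such a solution with compact domain. Then $S\le\max\{N(\varphi),\beta(N(\varphi),0),S/2\}$, which gives the estimate in (B3). For a complete solution, applying ISS from late times gives $\limsup N\le\frac12\limsup N$. So the solution converges to $\mathcal W$.

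Section 3.3 used only convexity, (B1), (B2), the estimate in (B3), and attractivity. It therefore provides $V$ satisfying (11), with $\dot V\le-\alpha_3(V)$ and $V(\varphi_g^+)\le V-\alpha_3(V)$ whenever $|u|\le\mu(N(\varphi))$.

Choose a smooth $a:(0,\infty)\to(0,\infty)$ with $a(s)\le\min\{\alpha_3(s),s/2\}$ and $|a'|\le1$. Put $\Lambda(s):=\exp\int_1^s2/a$. Then $\Lambda\in\mathcal K_\infty$ and $\Lambda'a=2\Lambda$. Since $a\le2a(s)$ on $[s-a(s),s]$, we also have $\Lambda(s-a(s))\le\Lambda(s)/2$. So $\Lambda\circ V$ has the required decay when $|u|\le\mu(N(\varphi))$.

If $|u|>\mu(N(\varphi))$, then $N(\varphi)$ is bounded by a $\mathcal K_\infty$ function of $|u|$. So is $N(\varphi_g^+)$, by ISS applied to a single jump. With (11), this supplies $\sigma$. ∎

## 4 Examples

### 4.1 Proof of Theorem 3

Let $x=(z,q,c,y)\in\mathbb R^4$. Let $s_*$ be the left endpoint of the branch $k=0$ of the window, and put
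$$v:=\operatorname{sat}\big(y(\max\{-1,s_*\},0)\big)\in[-1,1].$$
Thus $v$ is the saturated value of $y$ one time unit ago, or just after the last jump if that is more recent. It is graphically continuous. On the closed set
$$C_0:=\{z\ge2,\ |q|\le1,\ 0\le c\le|\sin\pi z|\}$$
the flow is
$$\dot z=z^2,\qquad\dot q=v,\qquad\dot c=q^2+(1-v^2)^2-(|u|-z)_+,\qquad\dot y=0.$$
On $\bar{\mathbb B}$ the flow is $\dot x=-x$. On the closure of the complement of $C_0\cup\bar{\mathbb B}$, the state jumps to $0$. Assumption 1 holds, and the sets in Theorem 2 are segments or empty.

We use the classical obstruction to relaxation. The expression $q^2+(1-v^2)^2$ can have arbitrarily small integral. It cannot vanish on an interval, since $q\equiv0$ forces $v=0$.

**Stability.** While $|u|\le z$, the variable $c$ increases strictly, so $z$ cannot reach the next integer within $C_0$. Thus $z<\max\{z(0,0),\|u\|_\infty\}+1$ during a flow in $C_0$. Such a flow lasts less than $1/2$, and can be followed only by a jump to $0$. This proves ISS.

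For $u=0$, the state moves by less than $2\le|x(0,0)|$ during this flow, which gives the exponential estimate. A flow that cannot be continued ends in the jump set, so maximal solutions are complete. This proves item 1. Theorem 2 with $r=1$ gives the first assertion of item 2.

**No storage functional for $\Delta=1$.** Suppose that $V$ is a graphically lower semicontinuous storage functional. Let $\zeta(t):=2/(1-2t)$ for $0\le t<1/2$, and $\zeta(t):=2$ for $t\le0$. For integers $k\ge2$ put $t_k:=1/2-1/k$, so that $\zeta(t_k)=k$.

Let $Y$ be the set of Lipschitz functions $y:[-1,\infty)\to[-1,1]$ that vanish on $[0,\infty)$. For $y\in Y$, let $X^y:=(\zeta,0,0,y)$. This arc is not a solution. We claim nevertheless that
$$V(X^y_{t_k})\le\alpha_2(3)\qquad\text{for all }y\in Y,\ k\ge2.\tag{12}$$
For $k=2$ this follows from (4).

Assume (12) for $k$, and fix $y\in Y$ and $t\in(t_k,t_{k+1})$. Choose $y_i\in Y$ that equal $y$ on $[t-1,\infty)$ and oscillate on $[t_k-1,t-1]$, so that there $y_i\to0$ weakly and $y_i^2\to1$ in measure. Solve the flow equations on $[t_k,t]$ from $X^{y_i}_{t_k}$, with $u=0$. Then $z=\zeta$, while $q_i\to0$ and $c_i\to0$ uniformly.

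For large $i$ this trajectory stays in $C_0$. Indeed, $|q_i|\le1/2$, and $0\le c_i(\tau)\le2(\tau-t_k)\le|\sin\pi\zeta(\tau)|$ for $\tau$ near $t_k$. On the rest of $[t_k,t]$, the function $|\sin\pi\zeta|$ is bounded away from zero. Hence $V\le\alpha_2(3)$ at its final window.

By time $t$ the oscillation has left the window, so the final windows converge uniformly to $X^y_t$. Lower semicontinuity gives $V(X^y_t)\le\alpha_2(3)$. Letting $t\uparrow t_{k+1}$ proves (12) for $k+1$. Now (4) and (12) give $\alpha_1(k)\le\alpha_2(3)$ for every $k$, a contradiction. This proves item 2.

**Failure of iISS.** Fix a gain $\rho$ and an integer $K\ge3$. Choose $\tau>0$ smaller than $t_K-t_{K-1}$, with $K\tau\rho(K+3)\le1$. Start from $(2,0,0,y)$, where $y\in Y$ is extended as a constant before time $-1$. Let $y$ oscillate so that $J:=q^2+(1-v^2)^2\le2$ has integral at most $\eta$ over $[0,t_K]$.

Use $u=0$ except on the intervals $[t_k-\tau,t_k]$, $3\le k\le K$. On each of them, take $u=z+J+1$ until $c$ reaches $0$, and $u=z+J$ afterwards. For small $\eta$, we have $0\le c\le\eta$ throughout and $c=0$ on each $[t_k-\tau/2,t_k]$. As above, the trajectory stays in $C_0$.

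This solution has $\|\varphi\|_{\mathcal W}\le3$ and energy at most $1$, and it reaches $z=K$. Since $K$ is arbitrary, the system is not iISS. ∎

Item 3 also shows why Theorem 2 is stated in implication form. An ISS-LKF in dissipative form would be a storage functional, and this ISS system has none.

### 4.2 Why the Probes Contain a Maximum

Let $\dot\xi=-\xi$ and $\dot\tau=1$ for $\tau\in[0,2]$. At $\tau=2$, let $\tau^+=0$ and $\xi^+=\xi(t-1)/2$, with the delayed value read as in Section 4.1. The set $\mathcal W=\{0\}\times[0,2]$ is exponentially stable, and Theorem 2 applies for $\Delta>1$.

Take an initial arc with $\tau\equiv3/2$, and with $\xi$ zero except for a thin spike of height $1$ at time $-1/2$. The solution jumps to $\xi=1/2$, so every storage functional is at least $\alpha_1(1/2)$ at this arc. As the spike narrows, integrals of continuous functions of the history converge to their values at an arc in $\mathcal W$, where $V=0$. Hence no continuous function of the current state and finitely many such integrals is a storage functional.

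## 5 Conclusion

For compact target sets, and under closedness, boundedness and convexity conditions, the Lyapunov–Krasovskii method is complete for iISS, ISS and $\mathcal{KL}$ stability of hybrid systems with memory, provided the functional remembers slightly more than the system. Without this provision it can fail even for exponentially stable systems. The functionals obtained are smooth off their zero set. Smoothness on that set, and noncompact targets, are not treated here.
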